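# Mean-field theory shows that electrical synapses alone can sustain asynchronous firing in populations of quiescent neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gap junctions are usually studied as a means of synchronizing neurons that already fire. We ask whether they can also keep a population firing asynchronously when none of its neurons would fire alone. We use the mean-field equation of Montbrió and Pazó for infinitely many globally coupled quadratic integrate-and-fire neurons with Lorentzian voltage densities, and allow any distribution of currents with bounded support. For suitably chosen distributions the answer is yes, for every spike asymmetry and even against arbitrarily strong instantaneous inhibition. The active state is nonlinearly stable under small smooth perturbations and coexists with silence. The largest current can be brought arbitrarily close to an explicit value $\eta_c<0$, which is $-(1/4-1/\pi^2)g^2$ for symmetric spikes and purely electrical coupling of strength $g$. Below $\eta_c$ every stationary active state is unstable if the effective chemical coupling is inhibitory or zero. If it is excitatory, we prove this for states in which all neurons fire. For such states, and either sign of that coupling, we also find the smallest spread of firing rates compatible with stability.

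---

Electrical synapses pull the membrane potentials of neurons together, and most theoretical work on them concerns synchrony [1,2]. They can also create activity. Two excitable cells joined by a gap junction may become a pacemaker [3], and coupled nonoscillating cells may produce collective rhythms [4–6]. Persistent *asynchronous* firing is usually attributed to chemical synapses. In populations of quadratic integrate-and-fire (QIF) neurons it can be maintained by recurrent excitation [7] or by the fluctuations that random synapses generate [8].

The exact mean-field theory of QIF neurons extends to gap junctions [9,10]. Montbrió and Pazó [11] showed that a gap junction then has two effects: it equalizes voltages, and it acts as a virtual chemical synapse whose sign depends on the asymmetry of the spike. They also remarked that an excitatory virtual synapse can sustain oscillations when most neurons are quiescent. However, their Lorentzian distribution of currents always contains pacemakers. Pietras and Montbrió [12] later compared Lorentzian, Gaussian and uniform distributions, and found that the choice matters when gap junctions are present. These works do not tell us how far below threshold an *entire* population can lie and still fire stably, or whether virtual excitation is needed.

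Here we show that it is not needed, if the distribution of currents is suitably chosen. We also optimize over all distributions with bounded support. The resulting threshold is sharp when the effective chemical coupling is inhibitory or zero, and otherwise it is sharp among states in which all neurons fire. Dörfler and Bullo [13] found a distribution-free threshold for the locking of Kuramoto oscillators, whereas ours concerns the stability of asynchrony. The proofs use sum rules of Bode type [14], a ratio modeled on the characteristic function of a dissipative operator [15], and the Volterra approach to Landau damping [16,17].

***Population model.—*** With the membrane time constant set to one, the neurons obey

$$\dot V_j=V_j^2+\eta_j+Jr+g(v-V_j),$$

and are reset from $V_p$ to $-V_r$. Here $r$ is the mean firing rate, $v$ is the mean voltage, and $g>0$. The currents follow a probability distribution $G$ with bounded support, whose upper end we call $\eta_+$. If $\eta_+<0$, every neuron is quiescent in isolation.

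We take as our model the equation derived in [11] for infinitely many neurons and $V_p,V_r\to\infty$ at fixed asymmetry $a=V_p/V_r$. Neurons with current $\eta$ have a Lorentzian voltage density with half-width $\operatorname{Re}w$ and center $\operatorname{Im}w$, where

$$\partial_tw=i\left[\eta+J_{\rm eff}\,r-w^2\right]+g(iv_s-w).\tag{1}$$

In this equation $J_{\rm eff}=J+g\ln a$ and $\pi r+iv_s=\int w\,dG$. We define an angle $\theta\in(0,\pi)$ by

$$\kappa=\cot\theta=\frac{J_{\rm eff}}{\pi g}.$$

The variable $W=\operatorname{Im}w-g/2+i\operatorname{Re}w$ turns Eq. (1) into

$$\partial_tW=W^2+\eta+I,\qquad I=\frac{g^2}{4}+g\int(\operatorname{Re}W+\kappa\operatorname{Im}W)\,dG.\tag{2}$$

The term $g^2/4$ can lift quiescent neurons above threshold. The difficulty is that the same coupling tends to destabilize the resulting asynchronous state.

***Stationary states and their stability.—*** In a stationary state $I$ equals a constant $\mu$. Neurons with $\eta+\mu>0$ fire at angular frequency $\omega=2\sqrt{\eta+\mu}$ and have $W=i\omega/2$. The others rest at $W=-\sigma/2$, with $\sigma=2\sqrt{-\eta-\mu}$. We discard the root $W=\sigma/2>0$, at which $\operatorname{Im}W$ grows exponentially whatever the input.

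Let $h(d\omega)$ and $k(d\sigma)$ be the distributions of the two groups, with total mass one. We call the state *active* if $h\neq0$, and *fully active* if $k=0$. If $\Omega$ is the highest frequency of an active state, then

$$4\mu=g^2+2g\kappa\int\omega\,dh-2g\int\sigma\,dk,\qquad \eta_+=\frac{\Omega^2}{4}-\mu.\tag{3}$$

Linearizing Eq. (2) gives $\partial_t\delta W=2W\delta W+\delta I$. The growing modes $e^{\lambda t}$ therefore correspond to the zeros with $\operatorname{Re}\lambda>0$ of

$$D(\lambda)=1-g\int\frac{\lambda+\kappa\omega}{\lambda^2+\omega^2}\,dh-g\int\frac{dk}{\lambda+\sigma}.\tag{4}$$

A state is *spectrally stable* if there are no such zeros. It is *nonlinearly stable* if, after any sufficiently small perturbation of $w(\cdot,0)$ of size $\epsilon$ in $C^3$, the profile $w$ stays uniformly within $C\epsilon$ of the stationary one, and $r$ and $v_s$ stay within $C\epsilon(1+t)^{-2}$ of their stationary values.

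Define

$$\eta_c=-\frac{g^2}{4}\sum_{n=-\infty}^{\infty}\frac{1}{(\theta+|n|\pi)^2}.\tag{5}$$

We prove three statements, for all $g>0$, $a>0$ and real $J$.

*First:* For every $\eta^*>\eta_c$ there is a smooth distribution $G$, with $\eta_+<\eta^*$, that has a fully active state which is spectrally and nonlinearly stable. If $\eta_+<0$, the same population also has a spectrally stable silent state.

*Second:* Suppose that an active state is spectrally stable, and that either $J_{\rm eff}\le0$ or the state is fully active. Then $\eta_+\ge\eta_c$.

*Third:* If a spectrally stable, fully active state has all its frequencies in $[\omega_-,\omega_+]$, with $\omega_->0$, then

$$\omega_+^2-\omega_-^2\ \ge\ g\left(\frac{\omega_+}{\theta}+\frac{\omega_-}{\pi-\theta}\right).\tag{6}$$

Whenever this inequality is strict, some smooth $G$ has such a state, and that state is nonlinearly stable.

The link between stability and the currents comes from expanding Eq. (4) at infinity and using Eq. (3):

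$$\ln D(\lambda)=-\frac g\lambda-\frac{2\mu}{\lambda^2}+O(\lambda^{-3}).\tag{7}$$

The self-consistent input is thus a coefficient of $\ln D$, and it can be recovered from the phase of $D$.

We use three classical facts about Hardy spaces [18], transferred to a half-plane by a conformal map. An analytic function with bounded argument belongs to $H^q$ for some $q>0$. A nonconstant $H^q$ function has boundary values almost everywhere (a.e.), and takes no single value on a set of positive measure. If its boundary values have modulus at most one, so does the function.

***Phase of the characteristic function.—*** Consider a state that satisfies the hypotheses of the second statement. Write $D_\pm(s)=D(is\pm0)$ for $s>0$. Partial fractions and the Plemelj formula give, a.e.,

$$e^{-i\theta}D_\pm=X-iR\sin\theta\pm\frac{i\pi g\,h'}{2\sin\theta}.\tag{8}$$

Here $X(s)$ is real, $h'$ is the density of the absolutely continuous part of $h$, and

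$$R(s)=1-g\kappa\int\frac{dh}{s+\omega}-g\int\frac{\sigma+\kappa s}{\sigma^2+s^2}\,dk.$$

We first show that $R(s)>0$ for all $s>0$. Stability implies $D>0$ on the positive real axis. If $\kappa\ge0$, letting $\lambda\downarrow0$ gives

$$g\kappa\int\frac{dh}{\omega}+g\int\frac{dk}{\sigma}\le1.\tag{9}$$

In this case either $\kappa=0$ or $k=0$, so $R>0$ follows.

For the other case put $p=2-2\theta/\pi$. This exponent always lies in $(0,2)$, and $p<1$ when $\kappa<0$. Let $P(\lambda)$ be the probability density on $(0,\infty)$ proportional to $\lambda^{-p}/(\lambda^2+s^2)$. Its normalizing integral is proportional to $s^{-p-1}$, and its mean is $s\cot(\pi p/2)=-\kappa s$. Partial fractions then give

$$\int_0^\infty\frac{\lambda+\kappa\omega}{\lambda^2+\omega^2}P\,d\lambda=\frac{\kappa}{s+\omega},\qquad \int_0^\infty\frac{P\,d\lambda}{\lambda+\sigma}\ge\frac{\sigma+\kappa s}{\sigma^2+s^2}.$$

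The first integrand is negative and then positive, and its integral is negative. Removing an interval $(0,\epsilon)$ can therefore only increase that integral. We integrate $DP$ over $(\epsilon,\infty)$ and let $\epsilon\downarrow0$, which gives $R(s)\ge\int_0^\infty DP\,d\lambda>0$. In both cases the argument also excludes an atom of $k$ at zero.

Equation (8) now implies

$$|D_+|\le|D_-|,\qquad \operatorname{Im}(e^{-i\theta}D_-)<0.\tag{10}$$

Next we show that

$$\operatorname{Im}\left[(-\lambda)^{-p}D(\lambda)\right]>0\quad\text{for }\operatorname{Re}\lambda<0<\operatorname{Im}\lambda.\tag{11}$$

Let $f$ be one of the functions $1$, $-(\lambda+\kappa\omega)/(\lambda^2+\omega^2)$ and $-1/(\lambda+\sigma)$, and let $R_f$ be the corresponding term of $R$. The harmonic function $\operatorname{Im}[(-\lambda)^{-p}f]$ vanishes on the negative axis and equals $s^{-p}R_f(s)\sin\theta$ at $is$, apart from at most one pole. The polar part of $(-\lambda)^{-p}f$ is $-ic/(\lambda-i\omega)$ or $-c/(\lambda+\sigma)$ with $c>0$, and has positive imaginary part in the quadrant. At zero and infinity the function is $O(|\lambda|^{-p})$, with $0<p<2$.

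Mapping the quadrant to a half-plane by $-\lambda^2$, we see that $\operatorname{Im}[(-\lambda)^{-p}f]$ is at least the Poisson integral of its boundary values. Summing over the terms of $D$ and using $R>0$ proves Eq. (11). The integrals may be exchanged because the nonconstant $R_f$ have one sign if $\kappa\ge0$, and are uniformly $O(1/s)$ if $\kappa<0$, where $p<1$.

Hence $D$ has no zeros in this quadrant, and the branch of $\arg D$ that vanishes at infinity is bounded there. By Eqs. (10) and (11), its boundary values satisfy, a.e.,

$$\arg D(-\sigma+i0)=\pi\beta(\sigma)\in[0,\pi],\qquad \arg D_-(s)=A(s)\in(\theta-\pi,\theta).$$

The function $\beta$ has bounded support.

***Description by a positive measure.—*** We remove the cut due to the resting neurons by setting

$$L(\lambda)=\ln D(\lambda)+\int_0^\infty\frac{\beta\,d\sigma}{\lambda+\sigma},$$

and we write

$$b(s)=\int_0^\infty\frac{s\beta\,d\sigma}{s^2+\sigma^2},\qquad g'=g-\int_0^\infty\beta\,d\sigma.$$

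In the second quadrant $\operatorname{Im}L$ is bounded, and it vanishes a.e. on the negative axis. By reflection, $L$ is analytic in the left half-plane, with $\operatorname{Im}L(is-0)=A-b$. By stability it is analytic in the right half-plane. The two parts join across $\pm is$ for $s>\Omega$, where $D\neq0$ because $R>0$.

In the right half-plane define $\phi(\lambda)=[L(-\lambda)-L(\lambda)]/2$. The function $e^{-2\phi}$ is $D$ times a function of bounded argument, and $D$ is a linear combination of functions with positive real part. So $e^{-2\phi}$ lies in some $H^q$. Its boundary values are

$$e^{-2\phi(is+0)}=e^{-2ib}\,D_+/\overline{D_-},\tag{12}$$

which have modulus at most one by Eq. (10). It follows that $\operatorname{Re}\phi\ge0$. Moreover, $\phi$ is real on the positive axis, imaginary at $is$ for $s>\Omega$, and asymptotic to $g'/\lambda$. The Herglotz representation therefore gives

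$$\phi(\lambda)=\phi_\nu(\lambda)\equiv\int\frac{\lambda\,d\nu(\omega)}{\lambda^2+\omega^2},$$

with $\nu$ a nonnegative measure of mass $g'$ on $[0,\Omega]$. We write $\varphi_\nu(s)=i\phi_\nu(is+0)$. This number lies in the closed upper half-plane, and outside the support of $\nu$ it equals $\int s\,d\nu/(s^2-\omega^2)$.

Put $\psi=\varphi_\nu+b$. By Eq. (12), the equality of the two real parts in Eq. (8) reads

$$\operatorname{Re}\left[e^{i\theta}\,\overline{D_-}\left(1-e^{2i(\psi-\theta)}\right)\right]=0.\tag{13}$$

The last factor cannot vanish, since that would make $e^{-i\theta}D_\pm$ complex conjugates and force $R=0$. Its argument thus lies in $(-\pi/2,\pi/2)$. The argument of $e^{i\theta}\overline{D_-}$ is $\theta-A\in(0,\pi)$, so the two must add up to $\pi/2$. We conclude that

$$A=B(\varphi_\nu+b),\qquad B(\psi)\equiv\theta-\frac\pi2+\arg\left(1-e^{2i(\psi-\theta)}\right).\tag{14}$$

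The function $B$ is bounded and harmonic in the upper half-plane. On the real axis it is the $\pi$-periodic sawtooth equal to $\psi$ on $(\theta-\pi,\theta)$. Accordingly,

$$S(\psi)=\frac{\operatorname{Re}\psi-B(\psi)}{\pi}$$

extends the staircase that vanishes on $(\theta-\pi,\theta)$ and rises by one at each point of $\theta+\pi\mathbb Z$. For real $d\ge0$ we have $S(\psi+d)\ge S(\psi)$, because the difference is bounded and harmonic with nonnegative boundary values.

For $s>\Omega$, the function $\varphi_\nu+b$ is real and continuous, avoids $\theta+\pi\mathbb Z$, and tends to zero. Hence

$$\varphi_\nu(s)+b(s)\in(\theta-\pi,\theta)\quad\text{for }s>\Omega.\tag{15}$$

***Sum rule and threshold.—*** Let $\Lambda$ be analytic in the left half-plane and real on the negative axis, with bounded imaginary part. If $\Lambda=-c_1/\lambda-c_2/\lambda^2+O(\lambda^{-3})$, then

$$\int_0^\infty\left[c_1-s\operatorname{Im}\Lambda(is-0)\right]ds=\frac{\pi c_2}{2}.\tag{16}$$

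To see this, apply Cauchy's theorem to $\lambda\Lambda(\lambda-\epsilon)+c_1$ on a large left half-disc, and let $\epsilon\downarrow0$ by dominated convergence. For $\Lambda=L$, Eq. (7) gives $c_1=g'$ and $c_2=2\mu+\int\sigma\beta\,d\sigma$. Therefore

$$\pi\mu\le\int_0^\infty\left[g'+sb-sA\right]ds.\tag{17}$$

We compare the right side with an integral that does not depend on the state. Let $U$ be the bounded harmonic extension of the *odd* function given by

$$U(\psi)=B(\psi)+\tfrac\pi2\mathbf 1_{\psi>\theta}\qquad(\psi>0).$$

It satisfies

$$U(\psi)\le\psi\ \text{ for }\psi>0,\qquad U\le B+\tfrac\pi2\ \text{ in the upper half-plane}.\tag{18}$$

Only the second bound on the negative axis needs checking. For $\psi>0$, the sum $B(\psi)+B(-\psi)$ is a multiple of $\pi$ larger than $-2\pi$, so it is at least $-\pi$. For $0<\psi<\theta$ it equals $-\pi S(-\psi)\ge0$. These two facts give $U(-\psi)\le B(-\psi)+\pi/2$.

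For every nonnegative measure $\hat\nu$ of mass $g$ and bounded support, we claim that

$$\int_0^\infty\left[g-sU(\varphi_{\hat\nu}(s))\right]ds=-\pi\eta_c.\tag{19}$$

Indeed, $U(i\phi_{\hat\nu}(-\bar\lambda))$ is bounded and harmonic in the left half-plane. It vanishes on the negative axis and has boundary values $U(\varphi_{\hat\nu})$ a.e. Write it as $\operatorname{Im}\Lambda$. Near $\psi=0$, reflection and oddness give $U=\operatorname{Re}\psi+\sum_{j\ge1}\gamma_j\operatorname{Im}\psi^{2j}$ with real $\gamma_j$. We may therefore take

$$\Lambda=-\phi_{\hat\nu}+\gamma_1\phi_{\hat\nu}^2+O(\lambda^{-4})=-\frac g\lambda+\frac{\gamma_1g^2}{\lambda^2}+O(\lambda^{-3}).$$

By Eq. (16), the integral in Eq. (19) is independent of $\hat\nu$. We evaluate it at $\hat\nu=g\delta_0$, where $\varphi_{\hat\nu}=g/s$. The staircase $S(g/s)$ counts how many of the frequencies

$$\omega_n=\frac{g}{\theta+n\pi},\qquad n=0,1,2,\dots$$

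exceed $s$. The integral is thus $\frac\pi2\sum_{n\ge0}\omega_n^2-\frac\pi4\omega_0^2=-\pi\eta_c$, as claimed.

Now choose $\hat\nu=\nu+(g-g')\delta_0$. The difference $\varphi_{\hat\nu}-(\varphi_\nu+b)=(g-g')/s-b$ is real and nonnegative. By Eq. (14), the integrand of Eq. (17) equals

$$g-s\operatorname{Re}\varphi_{\hat\nu}+\pi sS(\varphi_\nu+b).$$

For $s<\Omega$, monotonicity of $S$ and Eq. (18) bound this by $g-sU(\varphi_{\hat\nu})+\pi s/2$. For $s>\Omega$, the last term vanishes by Eq. (15), and $\varphi_{\hat\nu}>0$, so the bound is $g-sU(\varphi_{\hat\nu})$. Integrating and using Eq. (19) gives

$$\mu\le\frac{\Omega^2}{4}-\eta_c.$$

By Eq. (3) this is $\eta_+\ge\eta_c$, which proves the second statement.

***Minimal spread of firing rates.—*** Suppose that $k=0$ and that $h$ is supported in $[\omega_-,\omega_+]$. Then $D>0$ on the negative axis. This is immediate for $\kappa\le0$ and follows from Eq. (9) otherwise. So $\beta=b=0$ and $g'=g$.

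We also have $D(0)>0$, because $D'(0)<0$ and $D>0$ on the positive axis. Together with $R>0$, this shows that $L$ continues analytically across $i(-\omega_-,\omega_-)$. Hence $\nu$ is supported in $[\omega_-,\omega_+]$. The argument for Eq. (15), started now from $\varphi_\nu(0)=0$, gives $\varphi_\nu>\theta-\pi$ below the band. Above the band, $\varphi_\nu<\theta$.

Let $m=g^{-1}\int\omega^2d\nu$. Jensen's inequality in the variable $\omega^2$ gives $|\varphi_\nu(s)|\ge gs/|s^2-m|$ outside the band. Letting $s$ approach the two edges, we obtain

$$\omega_-^2+\frac{g\omega_-}{\pi-\theta}\ \le\ m\ \le\ \omega_+^2-\frac{g\omega_+}{\theta}.\tag{20}$$

This proves Eq. (6).

***Construction of stable populations.—*** The argument can be reversed. Suppose that Eq. (6) is strict, and choose $m$ satisfying both inequalities (20) strictly. The measure $\nu=g\delta_{\sqrt m}$ then has

$$\varphi_\nu(\omega_+)<\theta,\qquad\varphi_\nu(\omega_-)>\theta-\pi.$$

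Replace the atom by a narrow smooth bump, and move a small part of its mass to a smooth bump that is positive exactly on $(\omega_-,\omega_+)$. Both inequalities persist.

The resulting $\varphi=\varphi_\nu$ is smooth and has positive imaginary part inside the band. On each side of the band it is real and decreasing, with values in $(\theta-\pi,\theta)$. Hence $n(s)=S(\varphi(s))$ is smooth and supported in the band. Define

$$D(\lambda)=\exp\left[-\phi_\nu(\lambda)-\int_0^\infty\frac{2\omega\,n(\omega)\,d\omega}{\lambda^2+\omega^2}\right].\tag{21}$$

This function is analytic off the cuts $\pm i[\omega_-,\omega_+]$ and smooth up to them. It has no zeros in the closed right half-plane.

Its boundary values are $D_+=Qe^{i\varphi+i\pi n}$ and $D_-=Qe^{i\bar\varphi-i\pi n}$, with $Q(s)>0$. Thus $\arg D_-=B(\varphi)$ and $D_+/\overline{D_-}=e^{2i\varphi}$, so Eqs. (10) and (13) hold with $\psi=\varphi$. The numbers $e^{-i\theta}D_\pm$ therefore have equal real parts, and $e^{-i\theta}(D_+-D_-)$ is a nonnegative multiple of $i$. Consequently,

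$$h'=\frac{\sin\theta}{i\pi g}\,e^{-i\theta}(D_+-D_-)$$

is a smooth nonnegative density, positive exactly on the open band.

With this $h$ and $k=0$, the right sides of Eqs. (4) and (21) have the same jumps and the same limit at infinity. By Liouville's theorem they coincide. Comparing the coefficients of $1/\lambda$ shows that $h$ has mass one. Define $\mu$ by Eq. (3), and let $G$ be the distribution of $\omega^2/4-\mu$ under $h$. This population has a fully active, spectrally stable state with frequencies in the prescribed band.

To approach the threshold, fix $\omega_+>g/\theta$. Let $m\to0$ and $\omega_-\to0$ while keeping Eq. (20) strict. Make the first bump narrow enough, and the second light enough, that $\varphi(s)\to g/s$ for every $s>0$. Equation (16), applied to $\ln D$, gives

$$\pi\mu=\int_0^\infty\left[g-sB(\varphi(s))\right]ds\ \longrightarrow\ \frac\pi2\sum_{n\ge0}\omega_n^2.$$

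The convergence is dominated, since the integrand is uniformly bounded and uniformly $O(s^{-2})$ at infinity. Finally, letting $\omega_+\downarrow g/\theta=\omega_0$ gives $\eta_+\to\eta_c$.

At $\nu=g\delta_0$, formula (21) becomes $e^{-g/\lambda}/\prod_{n\ge0}(1+\omega_n^2/\lambda^2)$. Its poles correspond to groups of neurons with *equally spaced periods* $2\pi(\theta+n\pi)/g$. For $\theta=\pi/2$, the same ladder is the spectrum of the skew part of the Volterra integration operator [15].

We also need the silent state when $\eta_+<0$. Its input is a zero of the convex function

$$\Psi(\mu)=\frac{g^2}{4}-\mu-g\int\sqrt{-\eta-\mu}\,dG.$$

We have $\Psi(-\infty)=+\infty$ and $\Psi(-g^2/4)<0$. So there is a zero at which $\Psi'=g\int dk/\sigma-1<0$. At this zero $|D-1|<1$ throughout the right half-plane, and the silent state is spectrally stable.

***Nonlinear stability.—*** Take any of the smooth active states just constructed, and label its neurons by $\omega$. Put $u=I-\mu$ and $W=\frac{i\omega}{2}\frac{1+Z}{1-Z}$. Equation (2) becomes

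$$Z(t)=e^{i\omega t}Z_0+\int_0^tu(t')\,e^{i\omega(t-t')}c\,[1-Z(t')]^2dt',\qquad u=\ell\left(\frac{Z}{1-Z}\right),\tag{22}$$

where $c=1/(i\omega)$ and $\ell(f)=g\operatorname{Re}\left[(1-i\kappa)\int i\omega f\,dh\right]$. Extend $c$ smoothly, and $Z_0$ in $C^3$, to functions on the line with a fixed compact support.

For $f(\omega)=\int e^{i\omega\xi}d\hat f(\xi)$ and $\xi_\pm=\max(\pm\xi,0)$, define

$$\|f\|=\int(1+\xi_-)^2|d\hat f|,\qquad \|f\|_*=\int(1+\xi_+)^{-2}|d\hat f|.$$

The first is a Banach algebra norm. The inequality $1+\xi_+\le(1+(\xi+\xi')_+)(1+\xi'_-)$ gives $\|f_1f_2\|_*\le\|f_1\|_*\|f_2\|$. For $t\ge0$ we have $\|e^{i\omega t}\|=1$ and $\|e^{i\omega t}\|_*=(1+t)^{-2}$. Smoothness of $h$ gives $|\ell(f)|\le C\|f\|_*$, and the Cauchy–Schwarz inequality gives $\|Z_0\|\le C\|Z_0\|_{H^3}\le C\epsilon$.

Picard iteration solves Eq. (22) for as long as $\|Z\|\le1/2$. On such an interval $[0,T]$, let $M=\sup(1+t)^2|u(t)|$. The convolution of $(1+t)^{-2}$ with itself is at most $C(1+t)^{-2}$, so

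$$\|Z(t)\|\le C(\epsilon+M),\qquad \|Z(t)\|_*\le\frac{C(\epsilon+M)}{(1+t)^2}.\tag{23}$$

Now use $Z/(1-Z)=Z+Z^2/(1-Z)$ and expand the square in Eq. (22). This gives

$$u=K*u+E,\qquad |E(t)|\le\frac{C[\epsilon+(\epsilon+M)^2]}{(1+t)^2},$$

with $K(t)=\ell(ce^{i\omega t})=g\int(\cos\omega t+\kappa\sin\omega t)\,dh$.

The kernel $K$ decays faster than any power, and its Laplace transform is $1-D$. The resolvent kernel has transform $(1-D)+(1-D)^2/D$. Since $D$ has no zeros in the closed right half-plane, the second term is analytic inside and smooth up to the axis, and all its derivatives are $O(|\lambda|^{-2})$. The resolvent therefore also decays faster than any power, and

$$M\le C\left[\epsilon+(\epsilon+M)^2\right].$$

For small $\epsilon$, continuity in $T$ yields $M\le C'\epsilon$ and $\|Z\|<1/2$ for all time. Equation (23) then gives the uniform bound on $w$. It also gives the decay of $r$ and $v_s$, whose deviations are bounded by $C\|Z/(1-Z)\|_*$. This completes the first and third statements.

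***Conclusions.—*** Within the mean-field theory (1), gap junctions alone can make a population without pacemakers bistable between silence and asynchronous firing. Spike shape controls how far below threshold the population can lie, but no spike shape rules the effect out. For $J=0$ and the asymmetries $a=1/4$, $1$ and $4$ studied in [11], Eq. (5) gives $\eta_c/g^2\approx-0.106$, $-0.149$ and $-0.241$. Even as $J_{\rm eff}\to-\infty$, the threshold tends to the negative value $-(1/12-1/(4\pi^2))g^2$.

Heterogeneity is essential for these states, since identical neurons violate Eq. (6). For $J_{\rm eff}=0$ that condition reads $g\le\pi^2(r_{\max}-r_{\min})$, in terms of the highest and lowest individual firing rates. At stronger coupling no distribution of rates within that range is stable.

We have not proved that $\eta_c$ is optimal when $J_{\rm eff}>0$ and some neurons rest. In that case Eq. (3) still gives $\eta_+\ge-g^2/(4\sin^2\theta)$, which is Eq. (5) with $|n|$ replaced by $n$. The two values differ by less than $g^2/\pi^2$, and the difference divided by $g^2$ vanishes as $J_{\rm eff}/g\to\infty$. Finally, our stable populations are specially constructed. We have not determined whether unimodal distributions can come close to the threshold, or how long the activity lasts in a finite network.

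---

[1] B. Pfeuty, G. Mato, D. Golomb, and D. Hansel, J. Neurosci. **23**, 6280 (2003).

[2] S. Ostojic, N. Brunel, and V. Hakim, J. Comput. Neurosci. **26**, 369 (2009).

[3] A. Sherman and J. Rinzel, Proc. Natl. Acad. Sci. USA **89**, 2471 (1992).

[4] Y. Manor, J. Rinzel, I. Segev, and Y. Yarom, J. Neurophysiol. **77**, 2736 (1997).

[5] J. H. E. Cartwright, Phys. Rev. E **62**, 1149 (2000).

[6] Y. Loewenstein, Y. Yarom, and H. Sompolinsky, Proc. Natl. Acad. Sci. USA **98**, 8095 (2001).

[7] E. Montbrió, D. Pazó, and A. Roxin, Phys. Rev. X **5**, 021028 (2015).

[8] R. Tönjes, C. Zheng, W. Cui, and B. Lindner, arXiv:2603.21781.

[9] C. R. Laing, SIAM J. Appl. Dyn. Syst. **14**, 1899 (2015).

[10] B. Pietras, F. Devalle, A. Roxin, A. Daffertshofer, and E. Montbrió, Phys. Rev. E **100**, 042412 (2019).

[11] E. Montbrió and D. Pazó, Phys. Rev. Lett. **125**, 248101 (2020); arXiv:2009.01445.

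[12] B. Pietras and E. Montbrió, arXiv:2409.18278.

[13] F. Dörfler and F. Bullo, SIAM J. Appl. Dyn. Syst. **10**, 1070 (2011).

[14] H. W. Bode, *Network Analysis and Feedback Amplifier Design* (Van Nostrand, 1945).

[15] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space* (American Mathematical Society, 1970).

[16] B. Fernandez, D. Gérard-Varet, and G. Giacomin, Ann. Henri Poincaré **17**, 1793 (2016).

[17] H. Dietert, J. Math. Pures Appl. **105**, 451 (2016).

[18] P. L. Duren, *Theory of $H^p$ Spaces* (Academic Press, 1970), Chaps. 2 and 3.
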